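# Near-Optimal One-Pass Tradeoffs for Pseudo-Deterministic Estimation of Entropy and Entropy Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of entropy on a data stream by *pseudo-deterministic* algorithms, which may toss coins but must give the same answer on most runs over the same stream.

Chakrabarti, Do Ba and Muthukrishnan approximated the entropy of a stream of $m$ items within a factor $1/\alpha$ in space $\widetilde O(m^{2\alpha})$. Later randomized algorithms removed this tradeoff. We show that it is inherent for pseudo-deterministic algorithms: in one pass, over a universe of size at least $m$, the optimal space is $\widetilde\Theta(m^{\alpha})$. If at most $K$ entries of the stream differ from its most frequent item, the optimal space is $\widetilde\Theta(1+K/m^{1-\alpha})$.

We also treat the entropy norm under those authors' promise $F_H\ge m/\Delta$. Over a universe of polynomial size at least $2m\Delta$, the best one-pass pseudo-deterministic approximation factor with $s$ bits is $\Theta(\Delta\log(m/s))$, for $\log^2 m\le s\le m/\log^2 m$.

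The upper bounds are deterministic. The lower bounds come from one theorem: a dense set of streams that can be recognized in one pass and small space contains a stream of very small entropy.

## 1 Introduction

Consider a stream of $m$ items from $[n]=\{1,\dots,n\}$ in which item $i$ occurs $m_i$ times. Its *empirical entropy* and its *entropy norm* are

$$H:=\sum_i\frac{m_i}{m}\lg\frac{m}{m_i},\qquad F_H:=\sum_i m_i\lg m_i=m(\lg m-H).$$

Here $\lg$ is the binary logarithm, and terms with zero count are omitted. A *$C$-approximation* of a quantity $Q$ is a number $Z$ with $Q\le Z\le CQ$. Throughout, $m,n\ge2$, and tildes hide factors polylogarithmic in $m$ and $n$.

Chakrabarti, Do Ba and Muthukrishnan [5] gave two one-pass randomized algorithms for these quantities. The first estimates $F_H$ within $1+\varepsilon$ in space $\widetilde O(\Delta/\varepsilon^2)$, provided that $F_H\ge m/\Delta$. The second approximates $H$ within essentially $1/\alpha$ in space $\widetilde O(m^{2\alpha})$. It is organized around the parameter

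$$k:=m-\max_i m_i .$$

Unless it can count every item exactly, it returns a sampling estimate when $k$ exceeds about $m^{1-\alpha}$, and an estimate of $(k\lg m)/m$ otherwise.

We ask how far these results can be improved if the answer has to be reproducible. An algorithm is *pseudo-deterministic* [8, 9] if every admissible stream has one valid answer, its *canonical output*, that the algorithm returns with probability at least $2/3$. For one pass, we answer the question up to logarithmic factors in the space.

First, we show that almost nothing survives of the result on the entropy norm. When $n\ge 2m\Delta$, a one-pass pseudo-deterministic $C$-approximation needs $\Omega(m\,2^{-10C/\Delta}/\log m)$ bits (see Theorem 3.2). Thus even the factor $C=\Delta$ costs nearly linear space. A deterministic algorithm shows that exponential decay in $C/\Delta$ is the right behavior (see Theorem 3.1).

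Second, we determine the tradeoff for entropy. For $0<\alpha<1$ and an integer $1\le K\le m$, put

$$T(K):=(K/m)^{1-\alpha}\min\{K,n\}^{\alpha}.\tag{1}$$

On streams with $k\le K$, the one-pass pseudo-deterministic space complexity of $(1/\alpha)$-approximating $H$ is $\widetilde\Theta(1+T(K))$, uniformly in all parameters (see Theorems 4.1 and 4.2). For $n\ge m$ this has two consequences for [5]. The exponent $2\alpha$ can be halved, without any randomness, but cannot be lowered further by a one-pass algorithm with reproducible output. Also, the value $k=m^{1-\alpha}$ at which the algorithm of [5] turns to sampling is a true threshold. Up to polylogarithmic factors, it is where reproducible answers in one pass and polylogarithmic space cease to exist.

The lower bound extends to several passes for deterministic algorithms. A weaker form holds for algorithms whose memory between passes is also reproducible (see Theorem 4.4). We prove no bound for general multi-pass pseudo-deterministic algorithms.

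### 1.1 Background and Motivation

The application behind [5] is network monitoring, where a change in the entropy of the traffic triggers an alarm. It is natural to want two monitors on one link, or a monitor and a later audit of the same trace, to agree on whether the alarm fires. Accurate estimation does not ensure this, because the true value may lie close to the alarm threshold. One might hope that a very generous gap between normal and anomalous entropy leaves room for some reproducible decision rule.

Theorem 2.1 rules this out. Suppose that a one-pass alarm with $s$ bits of memory is reproducible on every stream and silent on at least half of all streams. Then it is silent on some stream of entropy at most $\lg s+\lg\lg(mn)+O(1)$.

### 1.2 Related Work and Comparison to Our Work

Without the reproducibility requirement, Chakrabarti, Cormode and McGregor [4] estimate $H$ within $1+\varepsilon$ in one pass and space $\widetilde O(\varepsilon^{-2})$. Harvey, Nelson and Onak [11] also handle deletions. No lower bound like ours can therefore hold for all randomized algorithms.

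For deterministic algorithms, Ganguly and Majumder [7] obtained the factor $1/\alpha$ in space $\widetilde O(m^{O(\alpha)})$. Chakrabarti and Kale [6] proved polynomial space lower bounds for coarse deterministic approximation of entropy and of frequency moments. Our deterministic statements should be read as refinements of these two works. The argument of [6] rests on multi-party equality, which is easy for pseudo-deterministic algorithms, so it does not reach our model.

Goldwasser, Grossman, Mohanty and Woodruff [9] began the study of pseudo-deterministic streaming, and ruled out low-dimensional pseudo-deterministic sketches for the $\ell_2$ norm. Approximate counting was treated in [3] and settled in [10].

The closest work is a recent preprint [16], which proves a linear space lower bound for pseudo-deterministic $(1+\varepsilon)$-approximation of frequency moments. Its reduction divides the stream between two players. Two such players learn $H$ to within one bit by exchanging the lengths and entropies of their parts, whereas we must prove hardness of separating entropy $\alpha\lg m$ from entropy $\lg m$. As far as we know, ours are the first polynomial pseudo-deterministic lower bounds for large approximation factors for these problems. They also give the full tradeoff for frequency moments of order above one (see Theorem 3.4). For factors close to 1, the bound of [16] is stronger than ours by a logarithm.

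Our proof combines three familiar ideas. One amplified memory state can answer many queries; this is used in [9], and is related to the connection between one-way communication and VC dimension [13]. A random sample hits every large member of a small family of sets [12]. Finally, one can steer a random sequence by following conditional expectations, as in attacks on imperfect random sources [15, 2]. Our algorithms are decoders for the summary of Misra and Gries [14].

## 2 Finding a Low-Entropy Stream in a Dense Set

We prove the lower bounds in a generous model. A deterministic *$s$-bit algorithm*, with $s\ge1$, has memory states in $\{0,1\}^s$. Its transitions may depend arbitrarily on the current item, position and pass, and its output is a function of its final state. A randomized algorithm is a distribution over deterministic ones, so its random string $\omega$ is stored for free. We write $H(x)$ for the empirical entropy of a stream $x$.

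**Theorem 2.1.** *Let $A\subseteq[N]^L$ have density $\mu=|A|/N^L>0$. Suppose that a one-pass $s$-bit algorithm decides membership in $A$ with error probability at most $1/3$ on every input. Then some $x\in A$ satisfies*

$$2^{H(x)}=O\big(s\log(2NL/\mu)\big).$$

*If the algorithm is deterministic, the bound improves to $O(s+\log(2NL/\mu))$.*

For a prefix $\sigma$ of length at most $L$, let $v(\sigma)$ be the probability that a uniformly random completion of $\sigma$ lies in $A$. If $|\sigma|<L$, the *forecast* of $\sigma$ is the vector

$$V_\sigma:=\big(v(\sigma a)\big)_{a\in[N]} .$$

Its entries have average $v(\sigma)$. A set of vectors is a *$\delta$-cover* if every forecast is within $\ell_\infty$ distance $\delta$ of one of them.

The proof uses two lemmas. The first says that there are few essentially different forecasts.

**Lemma 2.2.** *Under the hypothesis of Theorem 2.1, for every $0<\delta<1$ there is a $\delta$-cover of size $M$ with $\log M=O(s\log(2N/\delta)+\log L)$. If the algorithm is deterministic, one can take $M\le L2^s$.*

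*Proof.* For a deterministic algorithm, $V_\sigma$ is determined by the length of $\sigma$ and the state after reading it. This proves the second claim.

In general, take the majority of independent copies to reduce the error to $\eta=\delta/(4N)$. This uses $s'=O(s\log(2N/\delta))$ bits. For a fixed random string $\omega$, let $V^\omega_\sigma(a)$ be the fraction of completions of $\sigma a$ that the new algorithm accepts. Every individual stream is misclassified with probability at most $\eta$, so for each $\sigma$,

$$\mathrm E_\omega\|V^\omega_\sigma-V_\sigma\|_\infty\le\sum_{a}\mathrm E_\omega|V^\omega_\sigma(a)-V_\sigma(a)|\le N\eta=\delta/4 .$$

Call $\omega$ *good* for $\sigma$ if $\|V^\omega_\sigma-V_\sigma\|_\infty\le\delta/2$. By Markov's inequality this has probability at least $1/2$.

Choose a maximal collection of prefixes $\sigma_1,\dots,\sigma_M$ whose forecasts are pairwise more than $\delta$ apart. By maximality, these forecasts form a $\delta$-cover. Some $\omega$ is good for at least $M/2$ of the prefixes; fix it.

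Suppose two of those prefixes had the same length and led to the same state. They would have the same vector $V^\omega$, so their forecasts would be within $\delta$ of each other, a contradiction. Hence $M/2\le L2^{s'}$. ∎

This is the step that needs a correct answer on *every* input. For a sampling algorithm, the acceptance probability averaged over $\omega$ can depend on all the items of the prefix, although each single run remembers only a few.

The second lemma builds a member of $A$ one item at a time, drawing mostly on a small set of items fixed in advance.

**Lemma 2.3.** *Suppose that there is a $\delta$-cover $\mathcal V$ of size $M$, and that $\mu>2L\delta+8^{-L}$. Let $D=\lceil\ln(2NM)\rceil$. Then some $x\in A$ has $H(x)\le\lg D+21$.*

*Proof.* For $V\in\mathcal V$ and $r\in[N]$, let $\mathrm{top}(V,r)$ be the set of indices of the $r$ largest entries of $V$, with ties broken arbitrarily. Put $\ell(r)=\lceil\lg(N/r)\rceil$.

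For each integer $0\le\ell\le\lceil\lg N\rceil$, form a set $B_\ell$ by drawing $2^\ell D$ independent uniform items. For fixed $V$ and $r$,

$$\Pr\big[B_{\ell(r)}\cap\mathrm{top}(V,r)=\emptyset\big]\le(1-r/N)^{DN/r}\le e^{-D}\le\frac1{2NM}.$$

By a union bound, we can fix the sets $B_\ell$ so that all $NM$ intersections are nonempty. Choose an item $b(V,r)$ in each intersection. The entry of $V$ at $b(V,r)$ is at least its $r$th largest entry. Therefore

$$\frac1N\sum_{r=1}^N V\big(b(V,r)\big)\ \ge\ \frac1N\sum_{a=1}^N V(a).\tag{2}$$

Now let $r_1,\dots,r_L$ be independent and uniform in $[N]$, and define a random stream $x$ as follows. Given $\sigma=x_1\cdots x_{j-1}$, take the first $V\in\mathcal V$ within distance $\delta$ of $V_\sigma$, and set $x_j=b(V,r_j)$. By (2),

$$\mathrm E\big[v(\sigma x_j)\mid r_1,\dots,r_{j-1}\big]\ \ge\ \frac1N\sum_aV(a)-\delta\ \ge\ v(\sigma)-2\delta .$$

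The function $v$ equals $\mu$ on the empty prefix and is the indicator of $A$ on complete streams. Summing over $j$ gives

$$\Pr[x\in A]\ \ge\ \mu-2L\delta\ >\ 8^{-L}.\tag{3}$$

Next we show that the levels $\ell(r_j)$ are small on average. For every integer $i\ge0$ we have $\Pr[\ell(r_j)>i]=\Pr[r_j<N2^{-i}]\le2^{-i}$. Hence

$$\mathrm E\big[2^{\ell(r_j)/2}\big]\le1+\sum_{i\ge0}\big(2^{(i+1)/2}-2^{i/2}\big)2^{-i}=1+\sqrt2<4 .$$

Independence and Markov's inequality give $\Pr[\sum_j\ell(r_j)>10L]\le4^L2^{-5L}=8^{-L}$. Comparing with (3), we obtain an outcome in which $x\in A$ and $\sum_j\ell(r_j)\le10L$.

To bound the entropy of this $x$, put

$$Q(a):=\sum_{\ell\,:\,a\in B_\ell}\frac{2^{-2\ell-1}}{D}.$$

Since $|B_\ell|\le2^\ell D$, we have $\sum_aQ(a)\le1$. Since $x_j\in B_{\ell(r_j)}$, Gibbs' inequality yields

$$H(x)\le\frac1L\sum_{j=1}^L\lg\frac1{Q(x_j)}\le\lg D+1+\frac2L\sum_{j=1}^L\ell(r_j)\le\lg D+21 .\qquad∎$$

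*Proof of Theorem 2.1.* If $\mu\le2\cdot8^{-L}$, then $\lg(2/\mu)\ge3L$. Any $x\in A$ will then do, because $2^{H(x)}\le L$.

Otherwise set $\delta=\mu/(4L)$, so that $\mu-2L\delta=\mu/2>8^{-L}$. Apply Lemma 2.3 to the cover from Lemma 2.2. We get $D=O(s\log(2NL/\mu))$ in general, and $D=O(s+\log(2NL))$ for a deterministic algorithm. ∎

## 3 Estimating the Entropy Norm

In this section streams have length $m$ and, when $F_H$ is being estimated, satisfy $F_H\ge m/\Delta$ for a given $1\le\Delta\le m$. An algorithm may behave arbitrarily on other streams.

### 3.1 Upper Bound

All our algorithms maintain the following summary, in $O(c\log(mn))$ bits.

> **Algorithm 1: The Misra–Gries summary with $c$ counters [14]**
>
> When an item arrives:
> 1. If it has a counter, increment that counter.
> 2. Otherwise, if fewer than $c$ counters are in use, give it a counter with value 1.
> 3. Otherwise, discard the item, decrement every counter, and release those that reach 0.

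Let $\hat m_i$ be the final counter of item $i$, or 0 if it has none. Let $\rho_i=m_i-\hat m_i$, and let $d$ be the number of executions of step 3. Each execution removes one occurrence of each of $c+1$ distinct items. Hence

$$0\le\rho_i\le d,\qquad R:=\sum_i\rho_i=(c+1)d\le m.\tag{4}$$

**Theorem 3.1.** *For every integer $1\le c\le m$, a deterministic one-pass algorithm with $O(c\log(mn))$ bits gives a $\big(4+\Delta\lg(2m/c)\big)$-approximation of $F_H$ whenever $F_H\ge m/\Delta$.*

*Proof.* Let $\theta=2m/c\ge2$, and output

$$Z=4\sum_i\hat m_i\lg\hat m_i+m\lg\theta .$$

The items with $m_i\le\theta$ contribute at most $m\lg\theta$ to $F_H$. If $m_i>\theta$, then (4) gives $\hat m_i>m_i/2>1$. In that case $m_i<2\hat m_i\le\hat m_i^2$, so $m_i\lg m_i\le4\hat m_i\lg\hat m_i$. Thus $F_H\le Z$.

Conversely, $Z\le4F_H+m\lg\theta\le(4+\Delta\lg\theta)F_H$. ∎

### 3.2 Lower Bound

**Theorem 3.2.** *Let $m\ge10$, $1\le\Delta\le m$ and $n\ge2m\Delta$. A one-pass pseudo-deterministic algorithm that $C$-approximates $F_H$ on streams with $F_H\ge m/\Delta$ needs*

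$$\Omega\big(m\,2^{-10C/\Delta}/\log m\big)$$

*bits.*

*Proof.* Let $y$ be the least positive integer with $y\lg y\ge m/\Delta$. Then $2\le y\le m/2$, since $m\ge10$. Moreover $y\lg y\le3m/\Delta$. This is clear for $y=2$, and for $y\ge3$ it follows from $y\lg y\le3(y-1)\lg(y-1)$.

Put $L=m-y\ge m/2$ and $N=\lceil m\Delta\rceil<n$. For $x\in[N]^L$, let $\bar x$ consist of $y$ copies of item $N+1$ followed by $x$. Every $\bar x$ satisfies the promise, so it has a canonical output $Z(x)$. Define

$$A:=\{x:Z(x)\le5Cm/\Delta\}.$$

If the given algorithm uses $s$ bits, then comparing its output with this threshold decides $A$ in $s$ bits, with error at most $1/3$.

For uniform $x$, the inequality $j\lg j\le j(j-1)$ for positive integers $j$ gives

$$\mathrm E[F_H(x)]\le L(L-1)/N\le m/\Delta .$$

So at least half of all $x$ satisfy $F_H(\bar x)=y\lg y+F_H(x)\le5m/\Delta$, and these $x$ belong to $A$.

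Since $N\le m^2$, Theorem 2.1 supplies $x\in A$ with $2^{H(x)}=O(s\log m)$. For this $x$,

$$L\big(\lg L-H(x)\big)=F_H(x)\le F_H(\bar x)\le Z(x)\le5Cm/\Delta .$$

Thus $2^{H(x)}\ge(m/2)\,2^{-10C/\Delta}$, and the bound follows. ∎

**Corollary 3.3.** *Suppose that $2m\Delta\le n\le m^{O(1)}$, that $m$ is sufficiently large, and that $\lg^2m\le s\le m/\lg^2m$. Under the promise $F_H\ge m/\Delta$, the best approximation factor of a one-pass $s$-bit pseudo-deterministic algorithm is $\Theta(\Delta\log(m/s))$.*

*Proof.* Apply Theorem 3.1 with $c=\Theta(s/\log m)$, and Theorem 3.2. The logarithmic factors in their space bounds change $\lg(m/s)$ by at most $\lg\lg m+O(1)$, whereas $\lg(m/s)\ge2\lg\lg m$. ∎

**Remark.** The constant output $m\lg m$ is already a $(\Delta\lg m)$-approximation. In the setting of the corollary, $m^{0.99}$ bits of memory improve on it by only a constant factor.

The same argument applies to the frequency moments $F_q=\sum_im_i^q$ of Alon, Matias and Szegedy [1].

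**Theorem 3.4.** *Fix a real $q>1$ and let $m=n$. For every $C\ge1$, the one-pass pseudo-deterministic space complexity of $C$-approximating $F_q$ is $\widetilde\Theta(1+n/C^{1/(q-1)})$.*

*Proof.* In a uniform stream each $m_i$ is binomial with mean 1, so $\mathrm E[F_q]\le\gamma n$ for a constant $\gamma=\gamma(q)$. The streams with canonical output at most $2\gamma Cn$ therefore have density at least $1/2$. By Theorem 2.1, one of them has $2^{H}=O(s\log n)$. Jensen's inequality gives $F_q\ge n^q2^{-(q-1)H}$. Hence $2^H\ge n/(2\gamma C)^{1/(q-1)}$, which proves the lower bound.

For the upper bound, count exactly if $C<2^{q+1}$. Otherwise run Algorithm 1 with $c=\lceil2n/(C/2)^{1/(q-1)}\rceil$ and output

$$Z=2^q\sum_i\hat m_i^q+n(2n/c)^{q-1}.$$

Splitting the items at frequency $2n/c$, as in Theorem 3.1, shows that $F_q\le Z$. Since $F_q\ge n$, we also have $Z\le(2^q+C/2)F_q\le CF_q$. ∎

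## 4 Estimating the Empirical Entropy

Fix $0<\alpha<1$ and an integer $1\le K\le m$, and write $T=T(K)$ for the quantity in (1). We consider streams of length $m$ with $k\le K$. Taking $K=m$ imposes no restriction.

### 4.1 Upper Bound

The estimate treats the occurrences that the summary has lost as if they were spread as evenly as possible over separate items.

> **Algorithm 2: Deterministic estimation of entropy**
>
> 1. Run Algorithm 1 with $c=\lceil22T/(1-\alpha)+\lg(em)\rceil$ counters.
> 2. Let $R=m-\sum_i\hat m_i$. Let $W=m\min\{R,n\}/R$ if $R>0$, and $W=1$ otherwise.
> 3. Output $Z=\dfrac1m\Big(\sum_i\hat m_i\lg\dfrac m{\hat m_i}+R\lg W\Big)$.

**Theorem 4.1.** *On every stream with $k\le K$, Algorithm 2 outputs a $(1/\alpha)$-approximation of $H$. It uses*

$$O\left(\Big(\frac{T}{1-\alpha}+\log m\Big)\log(mn)\right)$$

*bits.*

*Proof.* If $R=0$ then $Z=H$, so assume $R>0$. Note that $1\le W\le m$. Write $h_i=\lg(m/m_i)$, so that $mH=\sum_i(\hat m_i+\rho_i)h_i$.

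At most $\min\{R,n\}$ of the $\rho_i$ are nonzero, so concavity gives $\sum_i\rho_i\lg(m/\rho_i)\le R\lg W$. Since $\hat m_i,\rho_i\le m_i$, it follows that $H\le Z$.

For the other direction, the inequality $\hat m_i\lg(m_i/\hat m_i)\le\rho_i\lg e$ gives

$$mZ\le\sum_i\hat m_ih_i+R\lg(eW).$$

Let $i^*$ be a most frequent item. By (4), $\sum_{i\ne i^*}\rho_i\ge cd$. Therefore

$$R\le(1+1/c)\sum_{i\ne i^*}\rho_i\le2K.\tag{5}$$

Because $c\ge\lg(eW)$, the first inequality in (5) yields

$$mZ\le\sum_i\hat m_ih_i+\lg(2eW)\sum_{i\ne i^*}\rho_i .$$

To prove $\alpha Z\le H$, it is thus enough to show that every $i\ne i^*$ with $\rho_i>0$ satisfies $\alpha(\hat m_ih_i+\rho_i\lg(2eW))\le m_ih_i$. With $u=m_i/\rho_i\ge1$, this reads

$$\alpha\lg(2eW)\le h_i+(1-\alpha)(u-1)h_i.\tag{6}$$

We have $h_i\ge1$ because $m_i\le m/2$, and $h_i\ge\lg(m/d)-\lg u$ because $\rho_i\le d$. Applying $\lg z\le z$ to $z=(1-\alpha)u$ gives

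$$\lg u\le\lg\frac1{1-\alpha}+(1-\alpha)(u-1)+1 .$$

Hence the right side of (6) is at least

$$\lg\frac{(1-\alpha)m}{2d}=\lg\frac{(1-\alpha)(c+1)m}{2R}\ge\lg\frac{11\,Tm}{R}.$$

The formula (1) is increasing in its argument, and at most doubles when the argument doubles. So (5) implies $W^\alpha=T(R)\,m/R\le2Tm/R$. The right side of (6) is therefore at least

$$\lg(5.5\,W^\alpha)\ge\lg(2eW^\alpha)\ge\alpha\lg(2eW).\qquad∎$$

**Remark.** The factor $1/(1-\alpha)$ need never exceed $\lg m$. If $1-\alpha\le1/\lg m$, then $T\ge\min\{K,n\}\,m^{-(1-\alpha)}\ge\min\{K,n\}/2$, and $O(T)$ counters hold all the frequencies exactly. So $\widetilde O(1+T)$ bits suffice for every $\alpha$.

### 4.2 Lower Bound

**Theorem 4.2.** *A one-pass pseudo-deterministic algorithm that $(1/\alpha)$-approximates $H$ on streams with $k\le K$ needs $\Omega(T/\log m)$ bits. The implied constant is absolute.*

*Proof.* Let $N=\min\{K,n\}$ and $\lambda=K/m$, so that $T=\lambda(N/\lambda)^\alpha\le N$. We may assume $N\ge2$.

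For $x\in[N-1]^K$, let $\bar x$ consist of $m-K$ copies of item $N$ followed by $x$. Each $\bar x$ has $k\le K$, and hence a canonical output $Z(x)$. The entropy of $\bar x$ equals $\lambda H(x)$ plus the binary entropy of $\lambda$, so

$$\lambda\lg\frac{2^{H(x)}}{\lambda}\ \le\ H(\bar x)\ \le\ \lambda\lg\frac{e\,2^{H(x)}}{\lambda}.\tag{7}$$

Let $(p_a)$ be the empirical distribution of a uniform $x$. Then

$$\mathrm E\Big[\sum_ap_a^2\Big]\le\frac1K+\frac1{N-1}\le\frac3N .$$

Since $H(x)\ge-\lg\sum_ap_a^2$, at least half of all $x$ have $2^{H(x)}\ge N/6$. Put

$$\theta:=\lambda\lg\frac N{6\lambda},\qquad A:=\{x:Z(x)\ge\theta\}.$$

By the left side of (7), $A$ has density at least $1/2$.

On the other hand, every $x\in A$ has $H(\bar x)\ge\alpha Z(x)\ge\alpha\theta$. The right side of (7) then gives

$$2^{H(x)}\ \ge\ \frac\lambda e\Big(\frac N{6\lambda}\Big)^{\alpha}\ \ge\ \frac T{6e}\qquad\text{for all }x\in A.\tag{8}$$

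An $s$-bit pseudo-deterministic estimator decides $A$ with error at most $1/3$. By Theorem 2.1, some $x\in A$ has $2^{H(x)}=O(s\log m)$. Together with (8), this proves the theorem. ∎

**Corollary 4.3.** *Let $n\ge m$. The one-pass space complexity of $(1/\alpha)$-approximating $H$, deterministically or pseudo-deterministically, is $\widetilde\Theta(1+K/m^{1-\alpha})$ on streams with $k\le K$, and $\widetilde\Theta(m^\alpha)$ on all streams. In particular, space polylogarithmic in $m$ forces an approximation factor of $\Omega(\log m/\log\log m)$ on unrestricted streams.*

**Remark.** The probability $2/3$ in the definition of pseudo-determinism can be replaced by any constant above $1/2$, since we amplify anyway. It cannot be replaced by a constant below $1/2$.

Indeed, the algorithm of [4] returns $Y\in[(1-\varepsilon)H,(1+\varepsilon)H]$ with probability $1-\eta$, in space $\widetilde O(\varepsilon^{-2}\log(1/\eta))$. Let $\beta=(1+\varepsilon)/(1-\varepsilon)$, and round $Y/(1-\varepsilon)$ up to an integer power of $\beta$, leaving 0 unchanged. The successful runs give at most two values, both of them $\beta^2$-approximations. One of these has probability at least $(1-\eta)/2$.

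Finally, [5] obtained polylogarithmic space by using a second pass, so we consider what extra passes can do here. Call a $p$-pass algorithm *checkpointed* if, on each admissible stream, the tuple consisting of its $p-1$ memory states between passes and its output takes one fixed value with probability at least $2/3$. This includes every deterministic algorithm.

**Theorem 4.4.** *Suppose that a checkpointed $p$-pass $s$-bit algorithm $(1/\alpha)$-approximates $H$ on streams with $k\le K$. Then $ps+\log m=\Omega(\sqrt T)$. If the algorithm is deterministic, then $ps+\log m=\Omega(T)$.*

*Proof.* Define $A$ as in the proof of Theorem 4.2. It has density at least $1/2$ and satisfies (8). Partition $A$ according to the canonical sequence $w=(w_1,\dots,w_{p-1})$ of states between passes. Some part $A_w$ has density at least $2^{-(p-1)s-1}$.

To decide $A_w$ in one pass, simulate all $p$ passes in parallel with the same random string, starting pass $j+1$ from state $w_j$. Accept if pass $j$ ends in state $w_j$ for every $j<p$ and the last pass outputs at least $\theta$.

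For every random string, this procedure accepts exactly when the true run has intermediate states $w$ and output at least $\theta$. It therefore decides $A_w$ with error at most $1/3$, using $ps$ bits. Theorem 2.1 gives $x\in A_w$ with $2^{H(x)}=O(ps(ps+\log m))$, or $O(ps+\log m)$ in the deterministic case. Now apply (8). ∎

## 5 Conclusions

For entropy, and for entropy norm over a large enough universe, a one-pass algorithm with reproducible output gains essentially nothing from its coins: the Misra–Gries summary already achieves the best tradeoff. In this model a polynomial tradeoff of the kind found in [5] is unavoidable, and their threshold $k=m^{1-\alpha}$ is the correct one.

The main question left open concerns pseudo-deterministic algorithms that carry random information from one pass to the next. A second pass can test whether a late item occurred earlier, so Lemma 2.2 no longer applies. We do not know whether such algorithms can approximate $H$ within a constant factor in polylogarithmic space.
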